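\documentclass{article}
\usepackage[a4paper,margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\mub}{\boldsymbol{\mu}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Ell}{\mathcal{E}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\jxi}{\langle\xi\rangle}
\newcommand{\Op}{\operatorname{Op}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\step}[1]{\medskip\noindent\textbf{Step #1.}}

\title{A practical existence theorem for reduced order models\\ beyond the Kolmogorov barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

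\begin{document}
\maketitle

\begin{abstract}
Nonlinear Reduced Order Models (ROMs) are designed for problems in which fronts and waves move with the parameters. However, the guarantees on their training either do not exceed the Monte Carlo rate or require a smooth parameter-to-solution map, which excludes these problems. We prove a practical existence theorem for finite superpositions of rough profiles, each carried by an unknown smooth transport. This class includes registrable families, linear advection, and the wave equation with variable coefficients and discontinuous data, in any space dimension and past caustics. Suppose that the profiles lie in $H^s$, $0<s\le1$, and that profiles and transports are $C^k$ in $p$ parameters. We show that every near-minimizer of a regularized loss, taken over all the weights of a convolutional ROM, has error $O(N^{-(1-\epsilon)ks/p})$ after $N$ random snapshots. The exponent is optimal up to $\epsilon$, and it is arbitrarily large under smooth dependence. With snapshots on a uniform grid, in contrast, no method can improve on $N^{-s/p}$. For holomorphic families with constant coefficients, we obtain the rate $\exp(-cN^{1/(p+1)})$. The main tool is an extrapolation inequality for noncommuting transports, which we derive from the Noetherian property of the group ring of a nilpotent group.
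\end{abstract}

\section{Introduction}

Design, control and uncertainty quantification all require solving one Partial Differential Equation (PDE) for many values of a parameter $\mub\in\R^p$. Reduced Order Models (ROMs) replace the solver with a surrogate, built from a limited number of solutions $u_{\mub_1},\dots,u_{\mub_N}$ called snapshots. Each snapshot is expensive, so it is important to know how the error of the surrogate decays with $N$.

For diffusive problems, the map $\mub\mapsto u_{\mub}$ is typically holomorphic, and linear ROMs converge quickly. The situation changes when the solution has a singularity whose position depends on $\mub$. For an advected jump, or for a wave with discontinuous data, the error of the best $m$-dimensional linear space may decay as slowly as $m^{-1/2}$ \cite{greif,ohlberger}. This is the \emph{Kolmogorov barrier}, and it is the main motivation for nonlinear model reduction \cite{survey}. Two popular remedies are Deep Learning-based ROMs (DL-ROMs) \cite{franco,fresca,lee}, and methods that move a few profiles by parameter-dependent transformations. The latter include transformed snapshot interpolation \cite{welper}, shifted proper orthogonal decomposition \cite{reiss}, registration \cite{taddei} and transported subspaces \cite{rim}.

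Such models are known to \emph{represent} moving singularities efficiently \cite{lanthaler,rim,welper,welperhp}. These results do not say how many snapshots are needed to \emph{learn} the representation. For instance, the high-order estimates in \cite{welper,welperhp} assume that the transformations align the singularities, while in practice they are fitted on a finite sample. The recent work \cite{dhar} points out that representation bounds leave the number of snapshots undetermined, and investigates it numerically.

The results that do address training are of two kinds. Statistical bounds, such as the one for autoencoders in \cite{liu}, need little regularity but do not exceed the Monte Carlo rate $N^{-1/2}$. \emph{Practical existence theorems} and their relatives \cite{abdm,ad,adm} give much faster rates, but assume holomorphy; see \cite{tour} for an overview. Our starting point is the theorem of Franco and Brugiapaglia \cite{fb}, who brought the second approach to convolutional DL-ROMs. It concerns holomorphic maps in one space dimension. Its decoder is not trained, and reproduces a linear Fourier synthesis. It therefore does not reach the problems for which nonlinear decoders were introduced. The purpose of this work is to establish fast rates for those problems.

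\subsection{Main contributions}

We consider parameter-to-solution maps of the form
\begin{equation}\label{eq:class}
\G:\mub\mapsto u_{\mub}=\sum_{j=1}^J U_j(\mub)\,v_j(\mub).
\end{equation}
The \emph{profiles} $v_j(\mub)$ belong to $H^s$, $0<s\le1$, and may be discontinuous. The \emph{transports} $U_j(\mub)$ are solution operators of first-order hyperbolic equations, such as changes of variables or half-wave propagators. Both are $C^k$ in $\mub$, and both are unknown. Even if $k=\infty$, the map $\G$ is in general only H\"older continuous of order $s$ with values in $L^2$.

We approximate $\G$ by a DL-ROM $\Phi=\Psi\circ\phi$, where the reduced network $\phi$ and the convolutional decoder $\Psi$ are trained together. Theorem~\ref{thm:main} shows that, with high probability over $N$ random snapshots, every near-minimizer $\hat\Phi$ of a regularized loss satisfies
\[
\E^{1/2}\|u_{\mub}-\hat\Phi(\mub)\|_{L^2}^2\le C\,N^{-(1-\epsilon)ks/p}.
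\]
Thus, smooth transports can be learned at any algebraic rate, however rough the profiles are. Proposition~\ref{prop:lower} shows that the exponent $ks/p$ is optimal. It also shows that the gain from large $k$ is lost if the decoder is linear, or if the snapshots lie on a uniform grid. Theorem~\ref{thm:exp} gives the rate $\exp(-cN^{1/(p+1)})$ when the transports are convolutions and the dependence on $\mub$ is holomorphic.

The difficulty is that the decomposition \eqref{eq:class} cannot be identified from data. Waves may cross or cancel, and a transport is invisible where its profile is constant. The trained transports may thus be unrelated to the true ones, and the error $h=\G-\hat\Phi$ need not be smooth in any moving frame. We show instead that $h$ obeys an approximate linear recurrence, with bounded operator coefficients, along every short arithmetic progression of parameters. Consequently, it cannot be large at one point and small at most nearby points.

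For exponential sums, inequalities of this kind go back to Tur\'an (see \cite{nazarov}), and Chen, Kane, Price and Song \cite{ckps} used them to interpolate signals without identifying their frequencies. We borrow this strategy, together with the use of matrix concentration from \cite{cdl}. Our transports, however, do not commute and depend nonlinearly on $\mub$, so no characteristic polynomial is available. The new observation is that, up to order $k$, they generate a nilpotent group. The recurrence then follows from a theorem of Hall \cite{hall} on group rings.

\subsection{Outline}
Section~\ref{sec:prelim} introduces the regularity assumptions and the architectures. Section~\ref{sec:main} states the results and applies them to advection and wave problems. The proofs are in Sections~\ref{sec:proof} and~\ref{sec:proof2}, and Section~\ref{sec:conclusion} discusses limitations. Three technical lemmas are proved in Appendices~\ref{app:symbols} and~\ref{app:remez}.

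\section{Preliminaries and notation}\label{sec:prelim}

Let $\varrho$ be the uniform probability measure on $\Theta=[-1,1]^p$, and let $\Omega=\T^d$, where $\T=\R/2\pi\Z$. Functions on $\Omega$ are complex-valued. With $\jxi=(1+|\xi|^2)^{1/2}$, the norm of $H^\nu=H^\nu(\Omega)$ is given by $\|f\|_\nu^2=\sum_{\xi\in\Z^d}\jxi^{2\nu}|\hat f(\xi)|^2$. We write $\|f\|=\|f\|_0$, and $\|\cdot\|_{\nu\to\nu'}$ for operator norms. We denote by $\mathscr V_K$ the trigonometric polynomials of degree at most $K$ in each variable. They are identified with their values on the equispaced grid with $N_h=(2K+1)^d$ nodes.

\subsection{Regularity assumptions}

The symbol class $S^\nu$ consists of the smooth functions $a(\tau,x,\xi)$ on $\T\times\Omega\times\R^d$ such that
\[
|a|_{\nu,r}:=\max_{|\alpha|+|\beta|\le r}\ \sup\ \jxi^{|\beta|-\nu}\,|\partial_{\tau,x}^\alpha\partial_\xi^\beta a|<\infty\qquad\text{for all }r.
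\]
Here $\tau$ is a time variable. Only $\tau\in[0,1]$ will matter, so periodicity in $\tau$ is not a restriction. A symbol acts by $\Op(a(\tau))f=\sum_\xi a(\tau,x,\xi)\hat f(\xi)e^{\ii\xi\cdot x}$.

\begin{definition}{\bf(Transport)}
Let $\mathscr S$ be the real Fr\'echet space of symbols $b$ with $\Re b\in S^1$ and $\Im b\in S^0$, with norms $|b|_r:=|\Re b|_{1,r}+|\Im b|_{0,r}$. The \emph{transport} generated by $b\in\mathscr S$ is the solution operator $U[b]:w(0)\mapsto w(1)$ of
\[
\partial_\tau w=\ii\Op(b(\tau))\,w .
\]
\end{definition}

For example, $b=-a\cdot\xi$ generates the translation $w\mapsto w(\cdot-a)$.

\begin{definition}{\bf(Hidden transports)}\label{def:class}
Fix an integer $k\ge1$ and $0<s\le1$. We write $\mathcal T_{J,r}(R)$ for the set of maps $\mub\mapsto\sum_{j=1}^JU[b_j(\mub)]v_j(\mub)$, where $b_j\in C^k(\Theta;\mathscr S)$, $v_j\in C^k(\Theta;H^s)$, and the quantity
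\begin{equation}\label{eq:size}
\max_{j}\ \max_{|\alpha|\le k}\ \sup_{\mub\in\Theta}\ \max\big\{|\partial_{\mub}^\alpha b_j(\mub)|_r,\ \|\partial_{\mub}^\alpha v_j(\mub)\|_s\big\}
\end{equation}
is at most $R$.
\end{definition}

No separation between the $J$ terms is assumed. For the holomorphic case, let $\Ell_\rho=\{(\zeta+\zeta^{-1})/2:1\le|\zeta|\le\rho\}$ be the Bernstein ellipse. Holomorphy on a closed set means holomorphy on a neighborhood of it.

\begin{definition}{\bf(Hidden holomorphic convolutions)}
Fix $s>0$, $\nu\ge0$ and $\rho>1$. We write $\mathcal H_{J,\rho}(R)$ for the set of maps $\mub\mapsto\sum_{j=1}^J\Op(e^{\ii\psi_j(\mub,\xi)})v_j(\mub)$ with the following properties. The $H^s$-valued maps $v_j$ and the phases $\psi_j(\cdot,\xi)$, $\xi\in\Z^d$, are holomorphic on $\Ell_\rho^p$, the phases are real on $\Theta$, and the quantity
\begin{equation}\label{eq:holosize}
\max_j\ \sup_{\zeta\in\Ell_\rho^p}\ \max\Big\{\sup_\xi\jxi^{-\nu}|\psi_j(\zeta,\xi)|,\ \|v_j(\zeta)\|_s\Big\}
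\end{equation}
is at most $R$.
\end{definition}

These maps are in general not holomorphic, nor even differentiable, with values in $L^2$. A translated indicator function is an example.

\subsection{Neural network architectures}

Fix a real-analytic activation $\sigma:\R\to\R$ that is not a polynomial, such as $\tanh$, softplus or GELU. The \emph{reduced network} is a single layer $\phi(\mub)=\sigma(\mathbf W\mub+\mathbf b)\in\R^m$, where $m$ is the latent dimension. The decoder is a residual convolutional network, in the spirit of \cite{ruthotto}, whose layers are modulated by the latent vector.

\begin{definition}{\bf(Transport decoder)}\label{def:decoder}
A \emph{transport decoder} with $J$ branches, $q$ channels, depth $L$ and resolution $K$ is a map $\Psi:\R^m\to\mathscr V_K$, $\Psi(z)=\sum_{j=1}^Jw_j^L$, where
\[
w_j^0=V_jz,\qquad w_j^{l+1}=w_j^l+\frac{\ii}{L}\sum_{a=1}^q (G_{j,a}z)(l/L,\cdot)\;\Op(\kappa_{j,a})w_j^l .
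\]
Its weights are the linear maps $V_j:\R^m\to\mathscr V_K$, the linear maps $G_{j,a}$ from $\R^m$ to the trigonometric polynomials in $(\tau,x)$ of degree at most $K/2$ in each variable, and the filter responses $\kappa_{j,a}(\xi)$, which are smooth and supported in $[-K/2,K/2]^d$.
\end{definition}

Each layer consists of convolutions and pointwise products. It preserves $\mathscr V_K$, so it is evaluated exactly on the grid. The filters may also be restricted to the finite-dimensional space spanned by those of Lemma~\ref{lem:compress}, with no change in what follows.

We identify a model $\Phi=\Psi\circ\phi$ with its weights, and associate with it
\begin{equation}\label{eq:modelrep}
b_j(\mub)=\sum_{a=1}^q(G_{j,a}\phi(\mub))\,\kappa_{j,a},\qquad v_j(\mub)=V_j\phi(\mub).
\end{equation}
The \emph{regularizer} $\Reg(\Phi)$ is the quantity \eqref{eq:size} for these $b_j$ and $v_j$. It involves neither the data nor the PDE.

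\begin{definition}{\bf(Phase decoder)}
A \emph{phase decoder} with $J$ branches and resolution $K$ is a map $\Psi(z)=\sum_{j=1}^J\Op(e^{\ii P_jz})V_jz$. Here $V_j$ is as above, and $P_j$ maps $\R^m$ linearly into the real functions on $\Z^d$ supported in $[-K,K]^d$.
\end{definition}

A phase decoder applies one convolution per branch. For it, $\Reg(\Phi)$ is the quantity \eqref{eq:holosize} with $\psi_j=P_j\phi$, $v_j=V_j\phi$, and $\sqrt\rho$ in place of $\rho$. It is $+\infty$ if these functions have no holomorphic extension.

\section{Main results}\label{sec:main}

We are given i.i.d.\ parameters $\mub_1,\dots,\mub_N\sim\varrho$ and numerical snapshots $y_1,\dots,y_N\in L^2(\Omega)$. Their accuracy and the training loss are
\begin{equation}\label{eq:loss}
\eta:=\sqrt{\frac1N\sum_{i=1}^N\|y_i-u_{\mub_i}\|^2},\qquad
\mathcal L(\Phi):=\sqrt{\frac1N\sum_{i=1}^N\|\Phi(\mub_i)-y_i\|^2}+\lambda\Reg(\Phi).
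\end{equation}
The loss has the square-root form used in \cite{abdm,fb}. Since $\phi$ and $\Psi$ are trained jointly, no encoder is needed. A \emph{near-minimizer} in a class $\mathscr F$ is any $\hat\Phi\in\mathscr F$ with $\mathcal L(\hat\Phi)\le\inf_{\mathscr F}\mathcal L+\lambda$.

\begin{theorem}\label{thm:main}
Let $p,d,k,J\ge1$ be integers, $0<s\le1$ and $0<\epsilon<1$. For every sufficiently large integer $r$ and every $R\ge1$, there is a constant $C$ such that the following holds. Fix $N\ge1$ and let $\tilde N:=N^{1-\epsilon}$. Let $\mathscr F$ be the class of all models $\Psi\circ\phi$, where $\Psi$ is a transport decoder with $J$ branches and any prescribed dimensions
\[
m\ge C\tilde N,\qquad q\ge CN^\epsilon,\qquad K\ge C\tilde N^{2k/p},\qquad L\ge K^3 .
\]
With probability at least $1-C\exp(-N^\epsilon/C)$, the sample $\{\mub_i\}$ has the following property. For every $\G:\mub\mapsto u_{\mub}$ in $\mathcal T_{J,r}(R)$, all data $\{y_i\}$ and every $\lambda\ge\tilde N^{-ks/p}+\eta$, each near-minimizer $\hat\Phi\in\mathscr F$ satisfies
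\begin{equation}\label{eq:main}
\E_{\mub\sim\varrho}^{1/2}\|u_{\mub}-\hat\Phi(\mub)\|^2\le C\lambda .
\end{equation}
If both root mean squares in \eqref{eq:loss} are replaced by maxima over $i$, then $\sup_{\mub\in\Theta}\|u_{\mub}-\hat\Phi(\mub)\|\le C\lambda$.
\end{theorem}

The smallest admissible $\lambda$ gives the error $C(\tilde N^{-ks/p}+\eta)$, which is linear in the error of the solver. All weights are trained, and the bound does not deteriorate when the network is enlarged or the grid is refined.

The inequality behind the theorem, \eqref{eq:sampling} below, does not refer to an architecture. It bounds the error of \emph{any} surrogate in a class $\mathcal T_{J,r}(R)$ in terms of its training error, regardless of how the surrogate was computed. In particular, it applies to registration and shifted-mode methods whose transformations and profiles obey the bounds of Definition~\ref{def:class}.

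\begin{proposition}\label{prop:lower}
Let $r\ge1$ and $R\ge2\pi d$, and measure errors as in \eqref{eq:main}, in the worst case over $\mathcal T_{1,r}(R)$. There is $c>0$ such that:
\begin{itemize}
\item[i)] every reconstruction from exact snapshots at any $N$ points has error at least $cN^{-ks/p}$;
\item[ii)] every reconstruction from exact snapshots on a grid $\{-1,-1+2/M,\dots,1\}^p$ with $N$ points has error at least $cN^{-s/p}$;
\item[iii)] every model whose outputs lie in an $m$-dimensional subspace, which may depend on $\G$, has error at least $cm^{-s/\min\{p,d\}}$.
\end{itemize}
\end{proposition}

Part (iii) is the usual Kolmogorov barrier. Part (ii) is due to aliasing, and shows that the distribution of the snapshots matters: well-spread points are not enough.

\begin{theorem}\label{thm:exp}
Let $p,d,J\ge1$ be integers, $s>0$, $\nu\ge0$, $\rho>1$ and $R\ge1$. There are $C,\vartheta>0$ such that the following holds. Fix $N\ge1$ and $\exp(-N^{1/(p+1)})\le\lambda\le1$. Let $\mathscr F$ be the class of all models $\Psi\circ\phi$, where $\Psi$ is a phase decoder with $J$ branches and any prescribed $m\ge C\log^p(2/\lambda)$ and $K\ge\lambda^{-1/s}$. With probability at least $1-e^{-N/16}$, for every $\G\in\mathcal H_{J,\rho}(R)$ and all data with $\eta\le\lambda$, each near-minimizer $\hat\Phi\in\mathscr F$ satisfies
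\[
\sup_{\mub\in\Theta}\|u_{\mub}-\hat\Phi(\mub)\|\le C\lambda^\vartheta .
\]
\end{theorem}

With accurate snapshots, the error is thus $C\exp(-\vartheta N^{1/(p+1)})$, and both $N$ and $m$ are polylogarithmic in the accuracy. For comparison, the sampling error in \cite{fb} decays exponentially in $N^{1/(2p)}$, up to logarithms, for maps that are themselves holomorphic. That bound has an explicit constant in the exponent and is uniform in $x$, while ours is in $L^2(\Omega)$.

\subsection{Application to advection and wave models}

In the first three examples below, $\G\in\mathcal T_{J,r}(R)$ for every $r$, with $R$ depending on $r$.

\medskip\noindent\emph{Advection.} Let $u_{\mub}$ be the solution at time $1$ of $\partial_tu+\beta_{\mub}\cdot\nabla u+\gamma_{\mub}u=0$, $u(0)=f_{\mub}$. Assume that the real coefficients are $C^k$ in $\mub$ with values in $C^\infty([0,1]\times\Omega)$, and that $f\in C^k(\Theta;H^s)$. Then $J=1$ and $b=-\beta_{\mub}\cdot\xi+\ii\gamma_{\mub}$.

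\medskip\noindent\emph{Registrable families.} Let $u_{\mub}=\sum_jv_j(\mub)\circ F_{j,\mub}^{-1}$, where $v_j\in C^k(\Theta;H^s)$ and each diffeomorphism $F_{j,\mub}$ is joined to the identity by a smooth isotopy that is $C^k$ in $\mub$. Each term solves an advection problem, whose velocity is that of the isotopy. The underlying PDE plays no role and may be nonlinear. Piecewise smooth profiles with jumps are allowed when $s<1/2$.

\medskip\noindent\emph{Waves.} Let $u_{\mub}$ be the solution at time $1$ of
\begin{equation}\label{eq:wave}
\partial_t^2u+A_{\mub}u=0,\qquad u(0)=f_{\mub},\qquad\partial_tu(0)=0,\qquad A_{\mub}=-\nabla\cdot(a_{\mub}\nabla).
\end{equation}
Here $a\in C^k(\Theta;C^\infty(\Omega))$ is real, symmetric and positive definite, and $f\in C^k(\Theta;H^s)$. We claim that $J=3$ is enough.

Set $b^{(0)}=(1+\xi^\top a_{\mub}\xi)^{1/2}$, and define recursively
\[
\Op(e^{(n)})=\Op(b^{(n)})^2-A_{\mub},\qquad b^{(n+1)}=b^{(n)}-e^{(n)}/(2b^{(0)}).
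\]
By the symbolic calculus recalled in Appendix~\ref{app:symbols}, $b^{(n)}\in C^k(\Theta;\mathscr S)$ and $e^{(n)}\in C^k(\Theta;S^{1-n})$. Let $b=b^{(n)}$ and $\tilde u(t)=\frac12(U[tb]+U[-tb])f_{\mub}$. The remainder $w=u-\tilde u$ has zero initial data and solves
\[
\partial_t^2w+A_{\mub}w=\Op(e^{(n)})\tilde u .
\]
By Duhamel's formula, $\tilde u$ is $C^k$ in $\mub$ with values in $C([0,1];H^{s-k-1})$. The source is therefore $C^k$ with values in $C([0,1];H^{s-k-2+n})$. By the energy estimate, each differentiation of the equation in $\mub$ costs one spatial derivative. Hence $w(1)\in C^k(\Theta;H^s)$ if $n$ is large, and
\[
u_{\mub}=U[b]\tfrac12f_{\mub}+U[-b]\tfrac12f_{\mub}+U[0]w(1).
\]
No assumption on the rays has been made. In particular, if $a$ and $f$ are smooth in $\mub$, then Theorem~\ref{thm:main} learns \eqref{eq:wave} at every algebraic rate, with unknown coefficients, unknown discontinuous data and caustics.

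\medskip\noindent\emph{Constant coefficients.} Theorem~\ref{thm:exp} covers sums of profiles with unknown holomorphic shifts ($\psi_j=-a_j(\mub)\cdot\xi$), waves with an unknown holomorphic speed ($\psi_\pm=\pm c(\mub)|\xi|$), and linear dispersive equations ($\nu>1$).

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Steps 1--4 establish a sampling inequality for an arbitrary number $J$ of terms; it will be used with $2J$ in place of $J$. Steps 5--7 deal with the networks. The letter $C$ denotes constants that depend only on $p,d,k,J,s,\epsilon,r,R$. We need two lemmas, both proved in Appendix~\ref{app:symbols}.

\begin{lemma}\label{lem:flow}
Given $k,\ell\ge1$, there is $r_0=r_0(d,k,\ell)$ such that the following holds for $0<s\le1$ and $R\ge1$, with $C=C(d,k,\ell,s,R)$.
\begin{itemize}
\item[i)] If $|b|_{r_0}\le R$ and $B=\ii\Op(b(\tau))$, then $\|B+B^*\|_{0\to0}\le C$, and $\|U[b]^{\pm1}\|_{\nu\to\nu}\le C$ for $0\le\nu\le2$.
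\item[ii)] If moreover $|b'|_{r_0}\le R$ and $|b-b'|_{\nu,d+1}\le R\delta^\nu$ for $\nu=1$ or $\nu=2$, then $\|U[b]-U[b']\|_{s\to0}\le C\delta^s$.
\item[iii)] Let $b_1,\dots,b_\ell\in C^k([0,T];\mathscr S)$ satisfy $|\partial_t^ab_i|_{r_0}\le R$ for $a\le k$, and let
\[
W(t)=U[b_1(t)]^{\pm1}\cdots U[b_\ell(t)]^{\pm1}.
\]
Then $W$ is $C^k$ in the norm $\|\cdot\|_{\nu+k+1\to\nu}$ for every $\nu$. If its Taylor polynomial of degree $k-1$ at $t=0$ is the identity, then $\|W(T)-I\|_{s\to0}\le CT^{ks}$.
\end{itemize}
\end{lemma}

The point of (iii) is that the order $T^k$ is reached with the loss of one derivative, whereas a direct Taylor expansion of $W$ would lose $k$.

\begin{lemma}\label{lem:compress}
Let $r\ge d+2$, $0<\delta\le1$ and $n_\delta=\lceil\delta^{-2/(r-d-1)}\rceil$. There is a family of at most $Cn_\delta^d\log(2/\delta)$ smooth functions $\kappa_a(\xi)$, supported in $|\xi|\le3\delta^{-2}$, with the following property. Let $\mathscr S_\delta$ be the space of sums $\sum_ag_a(\tau,x)\kappa_a(\xi)$, where the $g_a$ are trigonometric polynomials of degree at most $2n_\delta$ in each variable. Then there is a linear map $\Pi_\delta:\mathscr S\to\mathscr S_\delta$ such that
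\[
|\Pi_\delta b|_r\le C|b|_r,\qquad |b-\Pi_\delta b|_{2,d+1}\le C\delta^2|b|_r .
\]
\end{lemma}

We start with an algebraic model of the transports. Take noncommuting indeterminates $X_{j,a}$, $1\le j\le J$, $1\le a<k$, and give $X_{j,a}$ weight $a$. Let $\mathscr A$ be the free unital ring over $\Z$ that they generate, modulo the monomials of total weight at least $k$. For integers $l\ge0$, the elements
\[
g_j(l):=1+\sum_{a=1}^{k-1}l^aX_{j,a}
\]
are invertible. Let $\Gamma$ be the group generated by all of them. Let $\mathsf F_n$ be the free group on the letters $\mathsf y_{j,l}$, $1\le j\le J$, $0\le l\le n$, and let $\pi:\Z\mathsf F_n\to\Z\Gamma$ be the homomorphism of group rings with $\pi(\mathsf y_{j,l})=g_j(l)$. Sums in $\Z\Gamma$ are formal sums of group elements, not sums in $\mathscr A$. We set $0^0=1$.

\step{1} \emph{There are $n\ge1$ and $\mathsf r_0,\dots,\mathsf r_{n-1}\in\Z\mathsf F_n$, depending only on $J$ and $k$, such that}
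\begin{equation}\label{eq:relation}
\mathsf e_{j,a}:=n^a\mathsf y_{j,n}-\sum_{l=0}^{n-1}l^a\,\mathsf r_l\,\mathsf y_{j,l}\in\ker\pi\qquad(1\le j\le J,\ 0\le a<k).
\end{equation}

\begin{proof}
Let $\mathscr A_a$ be the ideal spanned by the monomials of weight at least $a$. The groups $1+\mathscr A_1\supset\dots\supset1+\mathscr A_k=\{1\}$ form a central series, whose quotients $\mathscr A_a/\mathscr A_{a+1}$ are finitely generated abelian groups. Hence $1+\mathscr A_1$ is nilpotent and polycyclic, and so is its subgroup $\Gamma$. In particular $\Gamma$ is finitely generated, so $\pi$ is surjective for all large $n$.

Hall's theorem \cite{hall} states that the integral group ring of a polycyclic group is left and right Noetherian. Thus $(\Z\Gamma)^{Jk}$ is a Noetherian left module. Consider its elements $\mathbf g_l=(l^ag_j(l))_{j,a}$. The submodules generated by $\mathbf g_0,\dots,\mathbf g_l$ increase with $l$, so they stabilize. For all large $n$, therefore, $\mathbf g_n$ is a left linear combination of $\mathbf g_0,\dots,\mathbf g_{n-1}$. Let the $\mathsf r_l$ be preimages of its coefficients under $\pi$.
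\end{proof}

\step{2} \emph{There is $r_1=r_1(d,k,J)$ with the following property. Let $h(\mub)=\sum_jU[b_j(\mub)]v_j(\mub)$, where $|\partial^\alpha b_j|_{r_1}\le R$ and $\|\partial^\alpha v_j\|_s\le\Lambda$ on $\Theta$ for $|\alpha|\le k$. If $\theta$ is a unit vector, $T>0$, and $\mub^l=\mub^0+lT\theta\in\Theta$ for $0\le l\le n$, then, with $C$ independent of $\Lambda$,}
\begin{equation}\label{eq:extrap}
\|h(\mub^n)\|\le C\sum_{l=0}^{n-1}\|h(\mub^l)\|+C\,T^{ks}\Lambda .
\end{equation}

\begin{proof}
Write $U_j(\mub)=U[b_j(\mub)]$ and, for $0\le t\le T$,
\[
W_{j,l}(t):=U_j(\mub^0+lt\theta)\,U_j(\mub^0)^{-1}.
\]
For $\mathsf w\in\Z\mathsf F_n$, let $\mathsf w(t)$ be the operator obtained by substituting $W_{j,l}(t)$ for $\mathsf y_{j,l}$. By the chain rule, the Taylor polynomial of $W_{j,l}$ has the form $I+\sum_{a=1}^{k-1}l^aA_{j,a}t^a$, where the operators $A_{j,a}$ on $C^\infty(\Omega)$ do not depend on $l$. The assignment $X_{j,a}\mapsto A_{j,a}t^a$ defines a ring homomorphism
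\[
\mathscr A\to\operatorname{End}(C^\infty(\Omega))[t]/(t^k).
\]
By the Leibniz rule, it sends $\pi(\mathsf w)$ to the Taylor polynomial of $\mathsf w(t)$, for every word $\mathsf w\in\mathsf F_n$. If $\pi(\mathsf w)=1$, Lemma~\ref{lem:flow}(iii) therefore gives $\|\mathsf w(T)-I\|_{s\to0}\le CT^{ks}$.

Grouping words according to their image in $\Gamma$, we can write each element of $\ker\pi$ as a finite sum of terms $\pm\mathsf w'(\mathsf w-1)$, where $\mathsf w,\mathsf w'\in\mathsf F_n$ and $\pi(\mathsf w)=1$. Fix such an expression for each $\mathsf e_{j,a}$. Only finitely many words occur, and they depend only on $J$ and $k$. Their lengths determine $r_1$ through Lemma~\ref{lem:flow}, and we obtain
\begin{equation}\label{eq:opbounds}
\|\mathsf e_{j,a}(T)\|_{s\to0}\le CT^{ks},\qquad\|\mathsf r_l(T)\|_{0\to0}\le C.
\end{equation}
Let $c_{j,a}=\frac{T^a}{a!}U_j(\mub^0)\partial_\theta^av_j(\mub^0)$. Since $T\le2\sqrt p$, we have $\|c_{j,a}\|_s\le C\Lambda$. Taylor's formula for the profiles gives, in $L^2$,
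\[
h(\mub^l)=\sum_{j=1}^J\sum_{a=0}^{k-1}l^aW_{j,l}(T)c_{j,a}+O(T^k\Lambda).
\]
By the definition of $\mathsf e_{j,a}$ in \eqref{eq:relation},
\[
h(\mub^n)-\sum_{l=0}^{n-1}\mathsf r_l(T)h(\mub^l)=\sum_{j,a}\mathsf e_{j,a}(T)c_{j,a}+O(T^k\Lambda),
\]
and \eqref{eq:extrap} follows from \eqref{eq:opbounds}.
\end{proof}

From now on, let
\[
M=\lceil\tilde N^{1/p}\rceil,\qquad\delta=M^{-k},\qquad r\ge\max\Big\{r_1,\ d+2+\frac{4k(2d+1)}{p\epsilon}\Big\}.
\]
Then $2^{-k}\tilde N^{-k/p}\le\delta\le\tilde N^{-k/p}$, and Lemma~\ref{lem:compress} yields
\begin{equation}\label{eq:dim}
\dim\mathscr S_\delta\le Cn_\delta^{2d+1}\log(2/\delta)\le CN^{\epsilon/2}\log(2N).
\end{equation}
Divide $\Theta$ into $M^p$ congruent cubes, and write $\E_Q$ for the average over the cube $Q$.

\step{3} \emph{For $h$ as in Step 2 and every cube $Q$,}
\begin{equation}\label{eq:nik}
\sup_Q\|h\|^2\le C\,\E_Q\|h\|^2+C\delta^{2s}\Lambda^2 .
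\end{equation}

\begin{proof}
Fix $\mub\in Q$, draw $\mub^0$ uniformly in $Q$, and let $\mub^l=(1-l/n)\mub^0+(l/n)\mub$. The step of this progression is at most $C/M$. For $l<n$, the point $\mub^l$ is uniform on a subcube of $Q$ with relative volume at least $n^{-p}$. Square \eqref{eq:extrap} and take expectations.
\end{proof}

\step{4} \emph{With probability at least $1-C\exp(-N^\epsilon/C)$, all $h\in\mathcal T_{J,r}(R)$ satisfy}
\begin{equation}\label{eq:sampling}
\E_{\mub\sim\varrho}\|h(\mub)\|^2\le\frac CN\sum_{i=1}^N\|h(\mub_i)\|^2+C\delta^{2s},\qquad
\sup_\Theta\|h\|\le C\max_i\|h(\mub_i)\|+C\delta^s .
\end{equation}

\begin{proof}
We first reduce to finitely many linear spaces. Let $\mathscr N$ be a $\delta^2$-net, for the norm $|\cdot|_r$, of the set $\{\Pi_\delta b:|b|_r\le R\}\subset\mathscr S_\delta$. By a volume comparison and \eqref{eq:dim}, we can take $\log\#\mathscr N\le CN^{\epsilon/2}\log^2(2N)$. Fix a cube $Q$ with center $\mub_Q$. For arrays $\beta=(\beta_{j,\alpha})$ with entries in $\mathscr N$ and $c=(c_{j,\alpha})$ with entries in $\mathscr V_{1/\delta}$, indexed by $j\le J$ and $|\alpha|<k$, set
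\[
h_{\beta,c}(\mub)=\sum_{j}U\Big[\sum_\alpha\beta_{j,\alpha}(\mub-\mub_Q)^\alpha\Big]\sum_\alpha c_{j,\alpha}(\mub-\mub_Q)^\alpha,
\qquad|c|^2=\sum_{j,\alpha}\|c_{j,\alpha}\|_s^2 .
\]
For every $h\in\mathcal T_{J,r}(R)$ there are $\beta$ and $c$ with
\begin{equation}\label{eq:net}
|c|\le C,\qquad\sup_Q\|h-h_{\beta,c}\|\le C\delta^s .
\end{equation}
To see this, replace $b_j$ and $v_j$ with their Taylor polynomials at $\mub_Q$, using Lemma~\ref{lem:flow}(ii) with $\nu=1$. Next, apply $\Pi_\delta$ to the coefficients of $b_j$ and round them to $\mathscr N$, using Lemma~\ref{lem:flow}(ii) with $\nu=2$. Finally, project the coefficients of $v_j$ onto $\mathscr V_{1/\delta}$. Each operation changes $h$ on $Q$ by at most $C\delta^s$.

Now fix $\beta$ and consider the positive definite Hermitian forms
\[
\mathfrak q_{\mub}(c)=\|h_{\beta,c}(\mub)\|^2+\delta^{2s}|c|^2,\qquad\bar{\mathfrak q}=\E_Q\,\mathfrak q_{\mub}.
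\]
They act on a space of dimension $D\le C\delta^{-d}$. By \eqref{eq:nik}, applied with $CR$ in place of $R$ and $\Lambda=C|c|$, we have $\mathfrak q_{\mub}\le C_0\bar{\mathfrak q}$ on $Q$. The matrix $Y(\mub)$ of $\mathfrak q_{\mub}$ in a $\bar{\mathfrak q}$-orthonormal basis thus satisfies $0\le Y(\mub)\le C_0I$ and $\E_QY=I$.

Condition on the cubes into which the sample points fall, and let $N_Q$ be the number of points in $Q$. These points are independent and uniform in $Q$. The matrix Chernoff inequality \cite[Theorem 1.1]{tropp} shows that $\sum_{\mub_i\in Q}Y(\mub_i)\ge\frac12N_QI$, except with probability $De^{-N_Q/(8C_0)}$.

Moreover $\E N_Q=N/M^p\ge2^{-p}N^\epsilon$. By the scalar Chernoff inequality, $N_Q\ge N/(2M^p)$, except with probability $e^{-N^\epsilon/C}$. The number of pairs $(Q,\beta)$, multiplied by $D$, is at most $\exp(CN^{\epsilon/2}\log^2(2N))$. So all these events occur together with the stated probability. When they do, for all $Q$, $\beta$ and $c$,
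\[
\sup_Q\|h_{\beta,c}\|^2\le C_0\bar{\mathfrak q}(c)\le\frac{2C_0}{N_Q}\sum_{\mub_i\in Q}\mathfrak q_{\mub_i}(c).
\]
Together with \eqref{eq:net}, this gives
\[
\sup_Q\|h\|^2\le\frac C{N_Q}\sum_{\mub_i\in Q}\|h(\mub_i)\|^2+C\delta^{2s}.
\]
Averaging over the cubes, or taking the maximum, we obtain \eqref{eq:sampling}.
\end{proof}

\step{5} \emph{Let $\Phi\in\mathscr F$ satisfy $\Reg(\Phi)\le R'$, and let $\Phi^\infty\in\mathcal T_{J,r}(R')$ be the map with generators and profiles \eqref{eq:modelrep}. Then $\sup_\Theta\|\Phi-\Phi^\infty\|\le C\delta^s$, where $C$ also depends on $R'$.}

\begin{proof}
Each branch is the explicit Euler scheme for $\partial_\tau w=B(\tau)w$, where $B=\ii\Op(b_j(\mub))$. The symbol vanishes outside $[-K/2,K/2]^d$, so $\|B\|_{0\to0}+\|\partial_\tau B\|_{0\to0}\le CK$. By Lemma~\ref{lem:flow}(i),
\[
\|I+B/L\|_{0\to0}^2\le1+C/L+CK^2/L^2\le1+C/L,
\]
so all products of at most $L$ steps are uniformly bounded. The error of one step is at most $CK^2/L^2$. The total error is then at most $CK^2/L\le C/K\le C\delta^s$.
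\end{proof}

\step{6} \emph{For every $\G\in\mathcal T_{J,r}(R)$ there is $\Phi^*\in\mathscr F$ with $\Reg(\Phi^*)\le C_1$ and $\sup_\Theta\|\G-\Phi^*\|\le C_1\delta^s$.}

\begin{proof}
Replace $b_j$ with $\Pi_\delta b_j$, and $v_j$ with its projection onto $\mathscr V_{1/\delta}$. As in Step 4, this changes $\G$ by at most $C\delta^s$. We now have $C^k$ maps with values in the finite-dimensional normed spaces $(\mathscr S_\delta,|\cdot|_r)$ and $(\mathscr V_{1/\delta},\|\cdot\|_s)$.

For each such map $F$, there is a polynomial $P$ of degree at most $2M$ in each variable with
\[
\|P\|_{C^k(\Theta)}\le C\|F\|_{C^k(\Theta)},\qquad\|F-P\|_{C^0(\Theta)}\le CM^{-k}\|F\|_{C^k(\Theta)}.
\]
Indeed, extend $F$ to $[-2,2]^p$ by a higher-order reflection, substitute $\mu_i=2\cos t_i$, and take the de la Vall\'ee Poussin mean of order $M$. This construction is linear. Testing with linear functionals therefore shows that the constants do not depend on the normed space. By Lemma~\ref{lem:flow}(ii), the replacement again costs $C\delta^s$.

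We emulate these polynomials as in \cite{mhaskar}. Since $\sigma$ is analytic and not a polynomial, there is a point $t_0$ at which none of its derivatives vanishes. Then
\[
\mub^\alpha=\partial_{\mathbf w}^\alpha\sigma(\mathbf w\cdot\mub+t_0)\big|_{\mathbf w=0}\big/\sigma^{(|\alpha|)}(t_0).
\]
Replace the derivatives with forward differences of step $t$. The resulting combinations of the neurons $\sigma(t\gamma\cdot\mub+t_0)$, $\gamma\in\{0,\dots,2M\}^p$, converge to the monomials as $t\to0$. The convergence is uniform on bounded subsets of $\mathbb C^p$, hence also holds in $C^k(\Theta)$.

Let $\phi$ consist of these $(2M+1)^p\le C\tilde N$ neurons, with $t$ small enough. Take the filters of Lemma~\ref{lem:compress}, and set all unused weights to zero. By \eqref{eq:dim} and $n_\delta\le2\delta^{-2}$, this is possible under the assumptions on $m$, $q$ and $K$. The resulting model has $\Reg(\Phi^*)\le C$, and Step 5 gives the error bound.
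\end{proof}

\step{7} \emph{The error bounds of Theorem~\ref{thm:main} hold.}

\begin{proof}
Since $\delta^s\le\lambda$ and $\eta\le\lambda$, Step 6 gives $\mathcal L(\hat\Phi)\le\mathcal L(\Phi^*)+\lambda\le(2C_1+2)\lambda$. Hence $\Reg(\hat\Phi)\le R':=\max\{R,2C_1+2\}$, and
\[
h:=\G-\hat\Phi^\infty\in\mathcal T_{2J,r}(R').
\]
By the same bound on the loss and by Step 5, the root mean square of $\|h(\mub_i)\|$ is at most $C\lambda$. Apply Step 4 to the class $\mathcal T_{2J,r}(R')$, which does not depend on $\G$ or on the data. We get $\E^{1/2}\|h\|^2\le C\lambda$, and Step 5 yields \eqref{eq:main}. For the uniform bound, use maxima throughout and the second inequality in \eqref{eq:sampling}.
\end{proof}

\section{Proofs of Theorem~\ref{thm:exp} and Proposition~\ref{prop:lower}}\label{sec:proof2}

For convolutions, each Fourier mode can be treated separately. The role of \eqref{eq:extrap} is then played by the following inequality, proved in Appendix~\ref{app:remez}. It allows phases as large as a negative power of the accuracy.

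\begin{lemma}\label{lem:remez}
Given $J\ge0$, $\rho>1$ and $\omega>0$, there are $\vartheta_0,\delta_0\in(0,1)$ such that the following holds for $0<\delta\le\delta_0$. Let $f=\sum_{j=1}^JA_je^{\ii\psi_j}$, where $A_j$ and $\psi_j$ are holomorphic and bounded by $\delta^{-\vartheta_0}$ on $\Ell_\rho$, and $\psi_j$ is real on $[-1,1]$. If $|f|\le\delta$ on a subset of $[-1,1]$ of length at least $\omega$, then $|f|\le\delta^{\vartheta_0}$ on $[-1,1]$.
\end{lemma}

To prove Theorem~\ref{thm:exp}, let $\vartheta_0,\delta_0$ correspond to $(2J,\sqrt\rho,1/p)$. For $\delta\le\delta_0$, let $\mathscr E_\delta$ be the set of sums $\sum_{j=1}^{2J}A_je^{\ii\psi_j}$ whose amplitudes and phases are holomorphic and bounded by $\delta^{-\vartheta_0}$ on $\Ell_{\sqrt\rho}^p$, the phases being real on $\Theta$. Constants now depend on the parameters of Theorem~\ref{thm:exp}.

\step{1} \emph{There is $c\in(0,1]$ with the following property. If $\exp(-cN^{1/(p+1)})\le\delta\le\delta_0$, then, with probability at least $1-e^{-N/16}$, every $f\in\mathscr E_\delta$ whose root mean square on the sample is at most $\delta/5$ satisfies $\sup_\Theta|f|\le\delta^{\vartheta_0}$.}

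\begin{proof}
Truncate the Chebyshev expansions of amplitudes and phases at degree $C\log(1/\delta)$, and round the coefficients. This produces a uniform $\delta/5$-net of $\mathscr E_\delta$ with at most $\exp(C\log^{p+1}(1/\delta))$ elements. For small $c$, this number is at most $e^{N/16}$.

Suppose that a net element $g$ has $\varrho(|g|>4\delta/5)\ge1/2$. By Hoeffding's inequality, except with probability $e^{-N/8}$, we have $|g|>4\delta/5$ on at least a quarter of the sample. Its root mean square then exceeds $2\delta/5$. A union bound shows that, with the stated probability, every $f$ as in the claim has $\varrho(E)\ge1/2$, where $E=\{|f|\le\delta\}$.

Fix $\mub\in\Theta$. Integration in polar coordinates about $\mub$ shows that $E$ occupies a fraction at least $1/(2p)$ of some segment from $\mub$ to $\partial\Theta$. The affine parametrization of this segment by $[-1,1]$ maps $\Ell_{\sqrt\rho}$ into $\Ell^p_{\sqrt\rho}$, because the ellipse is convex, symmetric and contains $[-1,1]$. Lemma~\ref{lem:remez} gives $|f(\mub)|\le\delta^{\vartheta_0}$.
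\end{proof}

\step{2} \emph{The error bound of Theorem~\ref{thm:exp} holds.}

\begin{proof}
Discard the frequencies $|\xi|_\infty>\lambda^{-1/s}$ of $\G$, and truncate the Chebyshev expansions of $v_j$ and $\psi_j$ at degree $C\log(2/\lambda)$ in each variable. The error is at most $C\lambda$. The truncations have \eqref{eq:holosize} bounded by $C$ on the smaller polyellipse $\Ell^p_{\sqrt\rho}$, and the phases remain real on $\Theta$. Emulating monomials as in Step 6 of Section~\ref{sec:proof}, we obtain $\Phi^*\in\mathscr F$ with $\mathcal L(\Phi^*)\le C\lambda$.

It follows that $h=\G-\hat\Phi$ lies in $\mathcal H_{2J,\sqrt\rho}(C_2)$ and has root mean square at most $C_2\lambda$ on the sample, for some constant $C_2$. Let
\[
\delta=\max\{5C_2\lambda,\ \exp(-cN^{1/(p+1)})\}\le C\lambda^c .
\]
We may assume that $\delta$ is smaller than any prescribed constant, since otherwise the bound $\|h\|\le C$ is enough. Put $K_*=\delta^{-\vartheta_0/(d+2\nu)}$. For $\jxi\le K_*$, the Fourier coefficient $\mub\mapsto\widehat{h(\mub)}(\xi)$ belongs to $\mathscr E_\delta$. By Step 1, it is bounded by $\delta^{\vartheta_0}$. The remaining frequencies are controlled by the $H^s$ norm, so
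\[
\sup_\Theta\|h\|\le CK_*^{d/2}\delta^{\vartheta_0}+CK_*^{-s}\le C\lambda^\vartheta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
For an integer $n\ge1$, let $v_n=(1+n^2)^{-s/2}e^{\ii nx_1}$. Compare the constant map $\mub\mapsto v_n$ with its translate $\mub\mapsto e^{-\ii na(\mub)}v_n$, whose generator is $-a(\mub)\xi_1$. If the two agree on the sample, any reconstruction misses one of them by at least half their distance.

(i) Divide $\Theta$ into $M^p$ cubes, with $M=\lceil(2N)^{1/p}\rceil$. At least half of them have no sample point in their interior. In each of these, place a rescaled copy of a fixed smooth bump, with height $c_0M^{-k}$. Let $a$ be the sum of the bumps, and take $n=M^k$. For small $c_0$, both maps lie in the class. Their distance is at least $cM^{-ks}$.

(ii) Take $a(\mub)=\pi(\mu_1+1)$ and $n=M$. The two maps agree on the grid, and their distance is $\sqrt2\,(1+M^2)^{-s/2}$.

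(iii) Let $l=\min\{p,d\}$. Choose $2m$ frequencies in $\Z^l\times\{0\}$ of size at most $Cm^{1/l}$. Let $v$ have Fourier coefficient $c_0m^{-s/l-1/2}$ at each of them and zero elsewhere, so that $\|v\|_s\le1$. Let $u_{\mub}$ be the translate of $v$ by $\pi(\mu_1,\dots,\mu_l,0,\dots,0)$. The operator $\E[u_{\mub}\otimes\overline{u_{\mub}}]$ has $2m$ eigenvalues equal to $c_0^2m^{-2s/l-1}$. The mean squared distance from any $m$-dimensional subspace is therefore at least $c_0^2m^{-2s/l}$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have shown that slowly decaying Kolmogorov widths do not force slow convergence in the number of snapshots. Superpositions of smoothly transported rough profiles are learned by a fully trained convolutional ROM at an essentially optimal rate, although neither the transports nor the profiles can be identified. The rate requires a nonlinear decoder, and it is lost on uniform parameter grids.

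Several limitations remain. The Noetherian argument gives no explicit bound on the length of the recurrence, hence none on $r$ and $C$ in Theorem~\ref{thm:main}. For the same reason, analytic problems with variable coefficients obtain every algebraic rate, but we have proved an exponential one only for convolutions. Closing this gap seems to require a quantitative form of Step 1 in Section~\ref{sec:proof}.

Our results concern sample complexity. The loss is nonconvex, and we do not show that a particular algorithm minimizes it. The depth of the transport decoder has not been optimized, and we make no claim that it is cheaper to evaluate than a solver. The phase decoder, instead, needs only linear layers, pointwise operations and a fast Fourier transform. Finally, the domain is periodic, and Definition~\ref{def:class} does not cover the formation or merging of shocks in nonlinear problems.

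\appendix

\section{Auxiliary results on symbols and transports}\label{app:symbols}

We use the standard calculus of pseudodifferential operators; see \cite[Section 18.1]{hormander} and, for the torus, \cite[Chapter 4]{ruzhansky}. Let $a\in S^\nu$ and $a'\in S^{\nu'}$. Then:
\begin{itemize}
\item $\Op(a)$ has order $\nu$, that is, it maps $H^{\gamma+\nu}$ into $H^\gamma$ for all $\gamma$;
\item $\Op(a)^*$ has symbol $\bar a$ modulo $S^{\nu-1}$, and $\Op(a)\Op(a')$ has symbol $aa'$ modulo $S^{\nu+\nu'-1}$;
\item $\ii[\Op(a),\Op(a')]$ has symbol $\partial_\xi a\cdot\partial_xa'-\partial_xa\cdot\partial_\xi a'$ modulo $S^{\nu+\nu'-2}$.
\end{itemize}
Each norm or seminorm involved is bounded in terms of finitely many seminorms of $a$ and $a'$. Expanding $a$ in a Fourier series in $x$ also gives
\begin{equation}\label{eq:l2}
\|\Op(a)\|_{\nu\to0}\le C|a|_{\nu,d+1}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:flow}]
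Call a quantity \emph{controlled} if it is bounded in terms of finitely many seminorms of the generators and of their first $k$ derivatives in $t$. We will use finitely many controlled quantities, and this determines $r_0$.

(i) By the calculus, $B+B^*$ and $\Op(\jxi^\nu)B\Op(\jxi^{-\nu})-B$ have order $0$. Hence $|\partial_\tau\|w\|_\nu^2|\le C\|w\|_\nu^2$ along solutions. The equation is therefore well posed in both time directions \cite[Section 23.1]{hormander}, and its propagators $U_b(\tau,\tau')$ have controlled norms on each $H^\nu$.

(ii) Duhamel's formula reads
\begin{equation}\label{eq:duhamel}
U[b]-U[b']=\ii\int_0^1U_b(1,\tau)\Op(b(\tau)-b'(\tau))\,U_{b'}(\tau,0)\,d\tau .
\end{equation}
By \eqref{eq:l2}, $\|U[b]-U[b']\|_{\nu\to0}\le C\delta^\nu$. Interpolate with the bound on $L^2$.

(iii) The inverse of $U[b]$ is the transport generated by $-b(1-\tau)$. By concatenation, $W(t)=W(t,\ell)$, where $W(t,\tau)$ is the propagator from $0$ to $\tau$ of an operator $B(t,\tau)=\ii\Op(b(t,\tau))$ that is piecewise smooth in $\tau\in[0,\ell]$. By repeated use of \eqref{eq:duhamel}, $\partial_t^aW$ is a finite sum of integrals of products of propagators with at most $a$ operators of order $1$. Such a product is norm continuous in $t$ after the loss of one more derivative. This gives the stated regularity. Set
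\[
C_a(t,\tau)=W(t,\tau)^{-1}\,\partial_t^aB(t,\tau)\,W(t,\tau),\qquad Z(t,\tau)=\int_0^\tau C_1(t,\tau')\,d\tau'.
\]
Then
\begin{equation}\label{eq:comm}
\partial_tW=WZ,\qquad\partial_tC_a=C_{a+1}+[C_a,Z].
\end{equation}

Each $C_a$ is the sum of an operator with symbol in $S^1$ and a remainder of order $-k$, both with controlled bounds. This is Egorov's theorem. We recall the argument to make the uniformity clear. Fix $t$ and $\tau$, and let
\[
H=\partial_\xi\Re b\cdot\partial_x-\partial_x\Re b\cdot\partial_\xi .
\]
This real vector field is a combination, with coefficients in $S^0$, of the fields $\partial_{x_i}$ and $\jxi\partial_{\xi_i}$. So are its iterated commutators with them. Along its flow, $\jxi$ changes by a controlled factor. Apply these fields repeatedly to the equation $\partial_{\tau'}e=He+f$, and use Gr\"onwall's inequality along characteristics. It follows that the solution has controlled seminorms in $S^\nu$ (in the variables $x,\xi$) whenever $f$ and $e(\tau)$ do.

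Solve first with $f=0$ and $\Op(e(\tau))=\partial_t^aB(t,\tau)$. By the commutator formula, $\partial_{\tau'}\Op(e)-[B,\Op(e)]$ has a symbol in $S^0$. Cancel it, modulo $S^{-1}$, by adding a solution of the inhomogeneous equation that vanishes at $\tau$, and continue in this way. After $k$ corrections we have an operator $P(\tau')$ with symbol in $S^1$, such that $P(\tau)=\partial_t^aB(t,\tau)$ and $F=\partial_{\tau'}P-[B,P]$ has order $-k$. Since $\partial_{\tau'}(W^{-1}PW)=W^{-1}FW$, we get the required decomposition
\[
C_a(t,\tau)=P(0)+\int_0^\tau W^{-1}FW\,d\tau'.
\]

By \eqref{eq:comm}, $\partial_t^{k-1}Z$ is a finite sum of integrals of iterated commutators of at most $k$ operators $C_a$, with $a\le k$. Insert the decomposition. Iterated commutators of operators with symbols in $S^1$ again have symbols in $S^1$. Every other term contains a factor of order $-k$ and at most $k-1$ factors of order at most $1$. Therefore $\|\partial_t^{k-1}Z\|_{1\to0}\le C$.

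If the Taylor polynomial of $W(t)$ is the identity, then $\partial_tW=WZ$ forces $\partial_t^aZ(0,\ell)=0$ for $0\le a\le k-2$. Hence $\|Z(t,\ell)\|_{1\to0}\le Ct^{k-1}$, and integration gives $\|W(T)-I\|_{1\to0}\le CT^k$. Interpolation with $\|W(T)-I\|_{0\to0}\le C$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compress}]
Take a real dyadic partition of unity $\sum_{l\ge0}\chi_l(\xi)=1$, with $\chi_0$ supported in $|\xi|\le2$ and $\chi_l$ in $2^{l-1}\le|\xi|\le2^{l+1}$. For $a\in S^\nu$, $\nu\in\{0,1\}$, let $a_l(\tau,x,\zeta)=(\chi_la)(\tau,x,2^l\zeta)$. This function is supported in $|\zeta|\le2$, so we may regard it as a function on $\T^{2d+1}$. It satisfies $\|a_l\|_{C^r}\le C2^{l\nu}|a|_{\nu,r}$.

Let $\tilde a_l$ be its de la Vall\'ee Poussin mean of order $n_\delta$. It has degree at most $2n_\delta$ in each variable, and
\[
\|\tilde a_l\|_{C^r}\le C\|a_l\|_{C^r},\qquad\|a_l-\tilde a_l\|_{C^{d+1}}\le Cn_\delta^{-(r-d-1)}\|a_l\|_{C^r}\le C\delta^2\|a_l\|_{C^r}.
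\]
Let $\tilde\chi_0$ be a real cutoff equal to $1$ on $|\zeta|\le2$ and supported in $|\zeta|\le3$. Let $\tilde\chi_1=\tilde\chi_2=\cdots$ be equal to $1$ on $1/2\le|\zeta|\le2$ and supported in $1/4\le|\zeta|\le3$. Define
\[
\Pi_\delta a=\sum_{2^l\le\delta^{-2}}(\tilde\chi_l\tilde a_l)(\tau,x,2^{-l}\xi).
\]
This has the required form, with filters $\tilde\chi_l(2^{-l}\xi)e^{\ii2^{-l}\gamma\cdot\xi}$, $\gamma\in\Z^d$, $|\gamma|_\infty\le2n_\delta$. The supports have bounded overlap, so $|\Pi_\delta a|_{\nu,r}\le C|a|_{\nu,r}$. Since $\Pi_\delta$ commutes with taking real and imaginary parts, the first estimate follows.

For the second, the retained indices contribute at most $C\delta^2|b|_r$ to $|b-\Pi_\delta b|_{2,d+1}$, by the bound on $a_l-\tilde a_l$. The omitted ones are supported in $|\xi|\ge\delta^{-2}/2$, where the extra weight $\jxi^{-1}$ gives the same bound.
\end{proof}

\section{A Remez-type inequality for oscillatory sums}\label{app:remez}

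We prove Lemma~\ref{lem:remez}. The argument is a quantitative version of Borel's elimination method for sums of exponentials \cite{borel}. Let $I=[-1,1]$ and $0<\eta\le1/2$. Call a function $g$ \emph{$\eta$-regular} on $\Ell_\rho$ if it is holomorphic there, $\sup_{\Ell_\rho}|g|\le1/\eta$ and $\sup_I|g|\ge\eta$.

We use Cartan's estimate in the following form, obtained from the version for discs \cite[Lecture 11]{levin} by a finite chain of discs. Let $1<\rho'<\rho$ and $\gamma>0$. If $g$ is holomorphic on $\Ell_\rho$, $\sup_{\Ell_\rho}|g|\le1/\eta$ and $\sup_{\Ell_{\rho'}}|g|\ge\eta$, then $|g|\ge\eta^C$ on $\Ell_{\rho'}$, outside discs whose radii sum to at most $\gamma$. Here $C=C(\rho,\rho',\gamma)$.

\step{1} \emph{Let $1<\rho_1<\rho_2<\rho_3$. There is $C_1$ with the following property. Let $A$ and $B$ be $\eta$-regular on $\Ell_{\rho_3}$. Let $\psi$ be holomorphic and bounded by $2/\eta$ there, real on $I$, and such that $\sup_{\Ell_{\rho_1}}|\Im\psi|>C_1\log(1/\eta)$. Then}
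\[
\tilde B=AB'-A'B+\ii\psi'AB
\]
\emph{is $\eta^{C_1}$-regular on $\Ell_{\rho_2}$.}

\begin{proof}
The upper bound follows from Cauchy's estimates. Fix $\rho'\in(\rho_1,\rho_2)$. By Cartan's estimate with small $\gamma$, there is $\rho_*\in(\rho_1,\rho')$ such that $|A|,|B|\ge\eta^C$ on the curve $\partial\Ell_{\rho_*}$.

Suppose that $|\tilde B|\le\eta^{2C}$ on this curve. Then $F=e^{\ii\psi}B/A$ satisfies $|F'/F|=|\tilde B/(AB)|\le1$ there. So $\log|F|=-\Im\psi+\log|B/A|$ has bounded oscillation along the curve. Since $\Im\psi$ vanishes where the curve meets the real axis, $|\Im\psi|\le C'\log(1/\eta)$ on the curve. By the maximum principle, the same holds inside it. This is a contradiction if $C_1\ge C'$.

Thus $\sup_{\Ell_{\rho'}}|\tilde B|\ge\eta^{2C}$. Cartan's estimate now gives the lower bound at some point of $I$.
\end{proof}

\step{2} \emph{Let $J\ge1$ and $\rho_1=\sqrt\rho$. There is $C_2=C_2(J,\rho,\omega)$ with the following property. Let $f=\sum_{j=1}^JA_je^{\ii\psi_j}$, where each $A_j$ is $\eta$-regular on $\Ell_\rho$, and each $\psi_j$ is holomorphic and bounded by $1/\eta$ there and real on $I$. Assume that}
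\begin{equation}\label{eq:sep}
\sup_{\Ell_{\rho_1}}|\Im(\psi_j-\psi_l)|>C_2\log(1/\eta)\qquad\text{for all }j\ne l.
\end{equation}
\emph{If $0<\delta\le1$ and $|f|\le\delta$ on a set $E\subset I$ of length at least $\omega$, then $\delta\ge\eta^{C_2}$.}

\begin{proof}
The operator $f\mapsto A_1f'-(A_1'+\ii\psi_1'A_1)f$ removes the first term and keeps the other phases. It replaces $A_j$ with $A_1A_j'-A_1'A_j+\ii(\psi_j-\psi_1)'A_1A_j$. By Step 1, the new amplitudes are $\eta^C$-regular on a slightly smaller ellipse. Perform $J-1$ such eliminations, on fixed decreasing ellipses strictly larger than $\Ell_{\rho_1}$. If $C_2$ is large, \eqref{eq:sep} allows this, and we arrive at
\begin{equation}\label{eq:elim}
Ae^{\ii\psi_J}=\sum_{a=0}^{J-1}G_af^{(a)}\quad\text{on }I,
\end{equation}
where $|G_a|\le\eta^{-C}$ and $A$ is $\eta^C$-regular on $\Ell_{\rho_1}$. The constant $C$ does not depend on $C_2$.

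Since the phases are real, $|f^{(J)}|\le\eta^{-C}$ on $I$. Divide $I$ into equal intervals of length $t\in[\delta^{1/J}/2,\delta^{1/J}]$. Those in which $E$ has density at least $\omega/4$ have total length at least $\omega/2$. On each of them, apply the Remez and Markov inequalities to the Taylor polynomial of $f$ of degree $J-1$. For $a<J$, this gives
\[
|f^{(a)}|\le Ct^{-a}(\delta+\eta^{-C}t^J)\le\eta^{-C'}\delta^{1/J}.
\]
By Cartan's estimate, $|A|\ge\eta^{C''}$ at some point of these intervals. Evaluating \eqref{eq:elim} at that point proves the claim.
\end{proof}

\step{3} \emph{Lemma~\ref{lem:remez} holds.}

\begin{proof}
We argue by induction on $J$, the case $J=0$ being trivial. Let $\vartheta'$ be the exponent for $(J-1,\rho_1,\omega)$, and set
\[
\kappa=\frac{\vartheta'}{2C_2+2},\qquad\vartheta_0=\frac{\kappa\vartheta'}2,\qquad\eta=\delta^\kappa .
\]
Take $\delta$ small. All amplitudes and phases are bounded by $\delta^{-\vartheta_0}\le1/\eta$, and $\delta<\eta^{C_2}$. By Step 2, either some amplitude is smaller than $\eta$ on $I$, or \eqref{eq:sep} fails.

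In the first case, drop that term. The remaining sum is at most $2\eta$ on $E$, and its amplitudes and phases are bounded by $\delta^{-\vartheta_0}\le(2\eta)^{-\vartheta'}$. By induction, $|f|\le(2\eta)^{\vartheta'}+\eta\le\delta^{\vartheta_0}$ on $I$.

In the second case, take $j\ne l$ violating \eqref{eq:sep}. Merge these two terms into one, with phase $\psi_l$ and amplitude $A_l+A_je^{\ii(\psi_j-\psi_l)}$. On $\Ell_{\rho_1}$, this amplitude is bounded by $2\eta^{-1-C_2}\le\delta^{-\vartheta'}$. By induction, $|f|\le\delta^{\vartheta'}\le\delta^{\vartheta_0}$ on $I$.
\end{proof}

\end{document}
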